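\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{The Critical Asymmetry for Ising Reconstruction\\ on Regular Trees of Fixed Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Asymmetric binary channel; Kesten--Stigum bound; antiferromagnetic Ising model

\medskip
\noindent\textbf{\large Abstract}

Liu and Ning showed that the Kesten--Stigum bound is tight for a binary channel with $\pi_1\pi_2>1/6$ once the degree exceeds an unspecified $D(\pi)$. We prove tightness for every $d\ge25$, for both signs of the second eigenvalue, and on the closed range $\pi_1\pi_2\ge1/6$, which is optimal. For antiferromagnetic channels we prove tightness at every degree when $\pi_1\pi_2\ge2/11$. For each fixed $d\ge25$ we also find the asymptotics of the true threshold just beyond the critical asymmetry. The proofs rest on an exact quadratic identity for fixed points of the distributional recursion.

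\section{Introduction}
\subsection{Basic definitions}
Let $\mathbb T$ be the rooted tree in which each vertex has $d\ge2$ children, and let $\pi=(\pi_1,\pi_2)$ be a probability vector with $\pi_1\ge\pi_2>0$. The root receives a spin in $\{1,2\}$ with law $\pi$. Spins then pass from parent to child, independently on each edge, through the channel
\[
M_{ij}=\theta\,\mathbf 1_{\{i=j\}}+(1-\theta)\pi_j .
\]
We call $\theta$ \emph{admissible} if $-\pi_2/\pi_1\le\theta<1$, and consider only such $\theta$. Negative values are antiferromagnetic, and $\theta=-\pi_2/\pi_1$ is the hard-core model. The asymmetry parameter of \cite{LN} is $\Delta=(1-\theta)(\pi_2-\pi_1)$, so $\Delta^2\le(1-\theta)^2/3$ means $\pi_1\pi_2\ge1/6$. Write $\sigma(n)$ for the spins at depth $n$, and $\sigma^i(n)$ for these spins given that the root has spin $i$.

\begin{definition}
The model has \emph{non-reconstruction} if $d_{TV}(\sigma^1(n),\sigma^2(n))\to0$. Otherwise the reconstruction problem is \emph{solvable}.
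\end{definition}

\subsection{Background}
Non-reconstruction is equivalent to extremality of the associated Gibbs measure, and its failure is tied to glassy behavior on random graphs \cite{MM}. The problem is solvable whenever $d\theta^2>1$ \cite{KS}. This Kesten--Stigum bound is tight for the symmetric binary channel \cite{BRZ}, but not for very asymmetric ones \cite{Mo}. Borgs, Chayes, Mossel and Roch \cite{BCMR} proved tightness for small asymmetry, using a moment recursion in the spirit of \cite{CCST}. Entropy arguments give further sufficient conditions for non-reconstruction \cite{FK,GP}.

The closest work is that of Liu and Ning \cite{LN,LN2}, who adapted Sly's analysis of the Potts model \cite{Sly}. They showed that the bound is not tight when $\pi_1\pi_2<1/6$, and that it is tight when $\pi_1\pi_2>1/6$ and $d>D(\pi)$. Their $D(\pi)$ comes from a Gaussian approximation. It is not explicit, it diverges as $\pi_1\pi_2\downarrow1/6$, and the endpoint is not covered at any degree.

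Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ} expanded the cavity equations to third order, without proof, and found that the critical asymmetry does not depend on the degree. For numerical work on the hard-core model see \cite{BKZZ}. Recent preprints establish tightness at all degrees for the symmetric three-state channel and the ferromagnetic four-state Potts model \cite{OA3,OA4}.

\subsection{Main results}
Our first result replaces $D(\pi)$ by an absolute constant and includes the endpoint.

\begin{theorem}\label{high}
If $\pi_1\pi_2\ge1/6$, $|\theta|\le1/5$ and $d\theta^2\le1$, then there is non-reconstruction. In particular, for $d\ge25$ and $\pi_1\pi_2\ge1/6$, the reconstruction problem is solvable if and only if $d\theta^2>1$.
\end{theorem}

The constant $1/6$ cannot be lowered, by \cite{LN} or by Theorem~\ref{gap} below. For antiferromagnetic channels we reach all degrees with a slightly larger constant.

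\begin{theorem}\label{low}
Let $d\ge2$, $\theta<0$ and $\pi_1\pi_2\ge2/11$. The reconstruction problem is solvable if and only if $d\theta^2>1$.
\end{theorem}

If $d\le10$ and $-d^{-1/2}$ is admissible, then $\pi_1\pi_2\ge\sqrt d/(1+\sqrt d)^2>2/11$. So at these degrees every antiferromagnetic channel with $d\theta^2=1$ has non-reconstruction. Among antiferromagnetic channels with $\pi_1\pi_2\ge1/6$ and $d\theta^2=1$, the two theorems leave undecided only those with $11\le d\le24$ and $\pi_1\pi_2<2/11$.

The endpoint case of Theorem~\ref{high} also lets us locate the threshold where the Kesten--Stigum bound has just ceased to be tight.

\begin{theorem}\label{gap}
Fix $d\ge25$ and $\theta_0=\pm d^{-1/2}$. Let $\theta_c(\pi)$ be the infimum of $|\theta|$ over those $\theta$ with the sign of $\theta_0$ for which reconstruction is solvable. As $\pi_1\pi_2\uparrow1/6$,
\[
1-d\,\theta_c(\pi)^2=(1+o(1))\,\frac{1-\theta_0^2}{48\,(1+4\theta_0+\theta_0^2)}\Bigl(\frac1{\pi_1\pi_2}-6\Bigr)^2 .
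\]
\end{theorem}

\section{Main ideas of the proof}
We study the limiting law of the magnetization directly. Giving the root one extra child and using exchangeability yields an exact relation that is quadratic in this law. Additivity of relative entropy yields a linear one. We show that a nontrivial law cannot satisfy both, by reducing the question to inequalities in one variable. All decimals below come from evaluating elementary functions at the stated points, and are rounded in the safe direction.

\subsection{Notations}
Put
\[
b=\pi_1-\pi_2,\quad \kappa=1-b^2,\quad h=\artanh b,\quad \omega=\frac{\pi_2}{\pi_1}=e^{-2h},\quad I=[b-1,b+1].
\]
The conditions $\pi_1\pi_2\ge1/6$ and $\pi_1\pi_2\ge2/11$ read $b\le b_*:=1/\sqrt3$ and $b\le b_0:=\sqrt{3/11}$. When $\theta<0$ we write $\tau=-\theta\le\omega$.

Consider an observation of a spin $\sigma\sim\pi$, with law $\Pb$ and conditional laws $\Pb_1,\Pb_2$. Its \emph{magnetization} is $v=2(\Pb(\sigma=2\mid\text{observation})-\pi_2)\in I$. Then
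\[
\E v=0,\qquad \frac{d\Pb_1}{d\Pb}=1-\frac v{1+b},\qquad \frac{d\Pb_2}{d\Pb}=1+\frac v{1-b},
\]
and every mean-zero law on $I$ arises in this way. We also use the coordinates
\[
\alpha=\frac12\log\frac{d\Pb_2}{d\Pb_1},\qquad T=\tanh\alpha,\qquad x=\frac v\kappa=\frac T{1-bT},\qquad z=v-b=\tanh(\alpha-h).
\]
Bayes' rule gives the two operations of \cite{BCMR}. An observation of a child with magnetization $v$ has magnetization $\theta v$ as an observation of the parent. When two conditionally independent observations with magnetizations $v,w$ are merged, their $\alpha$'s add, their joint law has density $1+vw/\kappa$ with respect to the product law, and the merged magnetization is
\[
v\oplus w=\frac{\kappa(v+w)+2bvw}{\kappa+vw}.
\]
A mean-zero law on $I$ is a \emph{fixed point} if observations with this law at the $d$ children produce the same law at the root.

\begin{lemma}\label{limit}
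Let $|\theta|<1$ and let $v_n$ be the magnetization of $\sigma(n)$. Then $\E v_n^2$ decreases to a limit $m$, and non-reconstruction is equivalent to $m=0$. The law of $v_n$ converges to a fixed point with compact support in the interior of $I$. Every fixed point has second moment at most $m$.
\end{lemma}
\begin{proof}
By the Markov property $(v_n)$ is a bounded reverse martingale, and $d_{TV}(\sigma^1(n),\sigma^2(n))=\E|v_n|/\kappa$. If $\theta>-\omega$, then $\theta I$ lies in the interior of $I$, so $\alpha(v_n)$ is uniformly bounded for $n\ge1$. If $\theta=-\omega$, then $\theta I$ avoids $b+1$. So $\alpha(v_n)$ is uniformly bounded above for $n\ge1$, and hence below for $n\ge2$. We may therefore pass to the limit in the recursion. Finally, attach observations drawn from a fixed point to all vertices at depth $n$. They form a noisy version of $\sigma(n)$, so the second moment of the fixed point is at most $\E v_n^2$.
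\end{proof}

\subsection{Preparations}
Let $L(\alpha)=\coth\alpha-1/\alpha$ be the Langevin function and $H(\alpha)=\alpha L(\alpha)$. Define
\begin{gather*}
p=L(\alpha),\qquad A=\frac{\alpha-T}{T^2}=\frac T3+\frac{T^3}5+\cdots,\qquad \eta=1+(1+T)A,\\
K=(1-bT)\eta,\qquad N=p(p-z).
\end{gather*}
Unless stated otherwise these are regarded as functions of $v$. Removable singularities are filled in by continuity.

\begin{lemma}\label{lang}
The following hold for $\alpha>0$.
\begin{enumerate}
\item[(i)] $L$ is increasing and concave, and $H$ is convex. Moreover $L'\le\frac13$, $\alpha L'\le\frac38$ and $\alpha(1+\coth\alpha)L'\le\frac45$.
\item[(ii)] $H'=p+\alpha L'=\alpha-A=T-(1-T^2)A$, and $2p/(1+p^2)\le H'\le2p$.
\item[(iii)] $p=\frac13T+\frac4{45}T^3+\cdots$ is an odd power series in $T$ with positive coefficients, and $p\le A\le T/(3-3T^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Monotonicity and concavity of $L$ are classical, and $H''=2H/\sinh^2\alpha$. Comparing Taylor coefficients gives $(1-\frac2{15}\alpha^2)\sinh^2\alpha\le\alpha^2(1+\frac15\alpha^2)$, that is, $L'\le(3+\frac35\alpha^2)^{-1}$. By the AM--GM inequality, $\alpha L'\le\frac38$ and $\alpha\coth\alpha\,L'\le\sqrt{1+\alpha^2}\,L'\le\frac5{12}$.

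(ii) The identities are direct, and concavity gives $\alpha L'\le p$. Also $H'=(T-p)/(1-pT)=\tanh(\alpha-\artanh p)$, so the lower bound amounts to $p\le\tanh(\alpha/3)$. With $t=2\alpha/3$ this reads $\sinh2t+\sinh t\ge3t\cosh t$, which holds coefficientwise.

(iii) We have $(1-T^2)\,dp/dT=1+p^2-2p/T$. So the coefficients satisfy $(n+2)c_n=(n-2)c_{n-2}+\sum_{i+j=n-1}c_ic_j$ for odd $n\ge3$, and are positive. The series converges for $|T|<1$ by Pringsheim's theorem. Finally $p=AT/\alpha$.
\end{proof}

Weak asymmetry can be dealt with at once. As in \cite{FK,GP}, we use a divergence that is subadditive under merging.

\begin{lemma}\label{weak}
If $b\le1/3$ and $d\theta^2\le1$, there is non-reconstruction.
\end{lemma}
\begin{proof}
We may assume $\theta\ne0$. Let $\mathcal D(v)=-\pi_1\log(1-\frac v{1+b})-\pi_2\log(1+\frac v{1-b})$ be the relative entropy of $\pi$ with respect to the posterior. Data processing gives $\mathcal D(\theta v)\le\mathcal D(v)$, and the inequality is strict for small $v\neq0$. Hence $f(v)=v^2\int_0^1(1-t)e^{3\mathcal D(tv)}dt$ satisfies $f(\theta v)<\theta^2f(v)$ for $v\ne0$.

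Put $s=3\pi_1-1\in[\frac12,1]$. The function $(1+\frac v{1-b})^s(1-\frac v{1+b})^{1-s}$ has second derivative $-cf''$, where $c=4s(1-s)/\kappa^2$, and its expectation is multiplicative under merging. The limit law therefore satisfies $1-c\,\E f(v)=(1-c\,\E f(\theta v))^d$. For $s<1$ this gives $\E f(v)\le d\,\E f(\theta v)$. For $s=1$ the same holds with equality, since $\E f$ is then a multiple of the additive quantity $\int\alpha\,d\Pb_2$. Thus $v=0$ almost surely.
\end{proof}

\section{Moment recursion}
\subsection{Merging two observations}
Let $v,w$ be independent, with mean zero and compact support in the interior of $I$. Write $\alpha=\alpha(v)$, $\beta=\alpha(w)$, $p=L(\alpha)$ and $r=L(\beta)$. Set
\begin{gather*}
\Gamma(v,w)=\Bigl(1+\frac{vw}\kappa\Bigr)(v\oplus w)^2\frac{\beta}{\alpha+\beta},\qquad W=\frac{v^2w^2}{\kappa(\kappa+vw)},\\
U(\alpha,\beta)=(p+r)\frac{\alpha p-\beta r}{\alpha+\beta}.
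\end{gather*}

\begin{lemma}\label{pair}
We have $\E\Gamma(v,w)=\E w^2-\E[W\,C(v,w)]$, where
\[
C(v,w)=1-3b^2+bv+3bw-w^2+p(b-v)-r(b-w)+U(\alpha,\beta).
\]
\end{lemma}
\begin{proof}
Let $\xi=\coth\alpha=b+\kappa/v$ and $\zeta=\coth\beta=b+\kappa/w$. Then $\Gamma=W(\xi+\zeta)^2\beta/(\alpha+\beta)$. Since $\beta/(\alpha+\beta)=(\xi-p)/(\xi+\zeta-p-r)$,
\[
\frac\Gamma W=(\xi-p)(\xi+\zeta+p+r)+\frac{(p+r)^2\beta}{\alpha+\beta}=\xi^2+\xi\zeta+r\xi-p\zeta-U .
\]
Now $W(\zeta-b+v)=v^2w/\kappa$ and $\E w=0$. So inside $\E[W\,\cdot\,]$ we may replace $f(v)\zeta$ by $f(v)(b-v)$, and likewise $f(w)\xi$ by $f(w)(b-w)$. Thus $r\xi-p\zeta$ becomes $r(b-w)-p(b-v)$. The term $\xi\zeta$ becomes $\xi(b-v)=b\xi-bv-\kappa$, and then $b(b-w)-bv-\kappa$. Finally $W\xi(\xi-b+w)=w^2(1+bv/\kappa)$, so $\E[W\xi^2]=\E w^2+\E[W(b-w)^2]$. Summing proves the lemma.
\end{proof}

\subsection{Two constraints on the limit}
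Define
\begin{gather*}
\delta=\frac{1-\theta^2}{1+\theta^2}(1-3b^2),\qquad g=1+\frac{4\theta}{1+\theta^2},\qquad G(v)=\delta+bg(1-\theta)v,\\
R(v)=K(\theta v)-K(v),\qquad D(v)=G(v)-p(v)z(v)+p(\theta v)z(\theta v),\\
B(v,v')=D(v)+D(v')+U\bigl(\alpha(v),\alpha(\theta v')\bigr)+U\bigl(\alpha(v'),\alpha(\theta v)\bigr).
\end{gather*}
If $m>0$, let $\nu$ be the limit law of Lemma~\ref{limit} weighted by $v^2/m$. It has no atom at $0$. Under $\E_\nu$ the variables $v,v'$ are independent with law $\nu$.

\begin{lemma}\label{constraints}
If $0<d\theta^2\le1$ and $m>0$, then
\begin{equation}\label{two}
\E_\nu R(v)\ge0\qquad\text{and}\qquad \E_\nu\frac{B(v,v')}{1+\theta vv'/\kappa}\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $v^2K(v)=\kappa^2(1+\frac v{1-b})\alpha-\kappa v$, the quantity $\E[v^2K(v)]=\kappa^2\int\alpha\,d\Pb_2$ is additive under merging. Hence $\E[v^2K(v)]=d\theta^2\,\E[v^2K(\theta v)]\le\E[v^2K(\theta v)]$, which is the first inequality.

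Now give the root $d+1$ children, each carrying an observation with the limit law. The first $d$ merge to a magnetization $v$ with the limit law, and the last contributes $w=\theta v'$. The function $(v\oplus w)^2/(\alpha+\beta)$ is symmetric in the $d+1$ children, and $\alpha$ is the sum of the first $d$ contributions. By exchangeability,
\[
\E\Gamma(w,v)=d\,\E\Gamma(v,w).
\]
These two expectations add up to a second moment, so they are nonnegative. Therefore $\theta^2\E\Gamma(w,v)\le\E\Gamma(v,w)$. As $\E w^2=\theta^2\E v^2$, Lemma~\ref{pair} gives $\E[W\{C(v,w)-\theta^2C(w,v)\}]\le0$.

The weight $W$ is a positive multiple of $v^2v'^2/(1+\theta vv'/\kappa)$, which is symmetric in $v,v'$. So we may replace $w$ by $\theta v$ in every term that depends on $w$ alone. The polynomial terms in the braces then add up to
\[
(1-\theta^2)(1-3b^2)+b(1-\theta)(1+4\theta+\theta^2)v=(1+\theta^2)G(v).
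\]
The remaining part of $C$ is antisymmetric, so it also acquires the factor $1+\theta^2$. Symmetrizing in $v,v'$ gives the second inequality.
\end{proof}

\section{Sufficient condition for the tightness of the Kesten--Stigum bound}
In Sections IV--VI we assume $0<d\theta^2\le1$ and, by Lemma~\ref{weak}, $1/3<b\le b_*$. We also assume that either $|\theta|\le1/5$, or $\theta<0$ and $b\le b_0$. Note that $\omega<1/2$.

\subsection{Estimates of $R$ and $U$}
Let $S-b$ have density $(1-t)/2$ on $[-1,1]$, so that $S\in I$ and $\E S=b-\frac13$. Expanding in $T$ shows that
\begin{equation}\label{Krep}
K(v)=\E\frac1{1+Sx}=1-\bigl(b-\tfrac13\bigr)T+T^2P(T),\qquad P(T)=\sum_{n\ge2}k_nT^{n-2},
\end{equation}
where $k_n=\frac{1-b}{n+1}$ for even $n$ and $k_n=\frac1{n+2}-\frac bn>0$ for odd $n$. In particular $K$ is convex in $v$, and decreasing for $v\le0$.

\begin{lemma}\label{R}
Let $\lambda=(1+b)/3$ and $c_0=(1-\theta)(b-\frac13)$. Then $R(v)\le c_0\,x/(1+\lambda x)$.
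\end{lemma}
\begin{proof}
We show that $\E\psi(S)-\E\psi(\theta S)\ge c_0(\psi(\lambda)-\psi(0))/\lambda$ for every smooth convex $\psi$ on $I$. The lemma is the case $\psi(s)=1/(1+sx)$. Equality holds for affine $\psi$, so it suffices to treat $(s-y)_+$ and $(-s-y)_+$ with $y\ge0$. For these the right side is $c_0(1-y/\lambda)_+$ and $0$ respectively. Put
\[
E_+=\E S_+=\tfrac1{12}(1+b)^3,\qquad E_-=\E(-S)_+=\tfrac1{12}(1-b)^2(5+b).
\]
Integration gives
\[
\E(S-y)_+=E_+\Bigl(1-\frac y{1+b}\Bigr)_+^3\ge E_+\Bigl(1-\frac y\lambda\Bigr)_+,\qquad \E(-S-y)_+\ge E_-\Bigl(1-\frac y{1-b}\Bigr)_+^2 .
\]
If $\theta>0$, both test functions satisfy $\psi(\theta s)\le\theta\psi(s)$, and the claim follows from $E_+\ge b-\frac13$.

If $\theta<0$, then $\tau E_+\le E_-$. Indeed $E_-/E_+>1/4$ for $b\le b_*$, and $E_-/E_+\ge\omega$ for $b\le0.56$. Since $\tau(1+b)\le1-b$,
\[
\E(\tau S-y)_+=\tau E_+\Bigl(1-\frac y{\tau(1+b)}\Bigr)_+^3\le\E(-S-y)_+,
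\]
which settles the second family. For the first, $\theta S\le\tau(1-b)\le\lambda$ gives $\E(\theta S-y)_+\le\tau E_-(1-y/\lambda)_+$, and $E_+-\tau E_--c_0=E_--\tau E_+\ge0$.
\end{proof}

\begin{lemma}\label{U}
If $pr\le0$, then $U\ge p^2-r^2-\min\{\frac12p^4,|r||p|^3\}$. If $pr\ge0$ and $|r|\le\frac12$, then $U\ge p^2-r^2-\frac12r^4$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
U-(p^2-r^2)&=\frac{p+r}{\alpha+\beta}\,pr\Bigl(\frac\alpha p-\frac\beta r\Bigr),\\
(1-pr)U-(p^2-r^2)&=\frac{p+r}{\alpha+\beta}\,pr\Bigl(\frac{\alpha(1-p^2)}p-\frac{\beta(1-r^2)}r\Bigr).
\end{align*}
The two bounds on $H'$ in Lemma~\ref{lang} say that $\alpha/p$ increases and $\alpha(1-p^2)/p$ decreases with $|\alpha|$. So the right sides have opposite signs, and $U-(p^2-r^2)$ lies between $0$ and $pr(p^2-r^2)/(1-pr)$. It remains to use $t(1-t^2)\le\frac12(1-t/4)$ for $0\le t\le1$.
\end{proof}

Consequently, whenever $|p(\theta v)|,|p(\theta v')|\le\frac12$,
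\begin{equation}\label{J}
B(v,v')\ge J(v)+J(v'),\quad J(v):=G(v)+N(v)-N(\theta v)-\tfrac12p(v)^4-\tfrac12p(\theta v)^4 .
\end{equation}
For $\theta<0$ the denominator in \eqref{two} can be small when $v,v'>0$, so there we need a sharper bound. For $\theta<0$ and $v\ge0$ put
\[
\gamma=-\alpha(\theta v),\quad s=L(\gamma),\quad u(\alpha)=\int_0^\alpha L'H',\quad J_+(v)=D(v)+u(\alpha)-u(\gamma).
\]
Here $0\le\gamma\le\alpha$, because $\gamma$ increases with $\tau$ and
\begin{equation}\label{hc}
e^{2\gamma}=1-\omega+\omega e^{2\alpha}\qquad\text{when }\tau=\omega .
\end{equation}

\begin{lemma}\label{corner}
Let $\theta<0$ and $v,v'\ge0$. Put $\phi=v/(1+b)$ and $e_b=2b(1-3b^2)/(1+b^2)$. Then
\begin{enumerate}
\item[(i)] $B(v,v')\ge J_+(v)+J_+(v')$;
\item[(ii)] $J(v)\le J_+(v)\le G(v)+N(v)-N(\theta v)$;
\item[(iii)] $J_+(v)\ge(1-\phi)(e_b+\phi/15)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
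(i) For $a,c\ge0$, the function $U(a,-c)=(L(a)-L(c))(H(a)-H(c))/(a-c)$ is antisymmetric in $(a,c)$. In terms of divided differences,
\[
\partial_aU(a,-c)=L'(a)H'(a)-(L'(a)-L[a,c])(H'(a)-H[a,c])\ge u'(a),
\]
since $L$ is concave and $H$ is convex. Hence $U(\alpha,-\gamma')-U(\gamma,-\gamma')\ge u(\alpha)-u(\gamma)$, where $\gamma'$ corresponds to $v'$. Add the same inequality with $v,v'$ exchanged.

(ii) Lemma~\ref{lang}(ii) gives $\log(1+p^2)-s^2\le u(\alpha)-u(\gamma)\le p^2-s^2$.

(iii) We first reduce to $\tau=\omega$. The function $G$ is affine, $G(0)\ge e_b$, and
\[
G(1+b)=(1+b)(\omega-\tau)\frac{(1+\tau)(1+2b-b\tau)}{1+\tau^2}\ge(1+b)(\omega-\tau)(1+2b).
\]
So $G(v)\ge e_b(1-\phi)+(1+2b)(\omega-\tau)v$, with equality at $\tau=\omega$. The only other part of $J_+$ that depends on $\tau$ is $\Lambda(\zeta)=s\zeta-u(\gamma)$, where $\zeta=b+\tau v=\tanh(\gamma+h)$. It thus suffices to show $\Lambda'\le1+2b$.

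Evaluate $L'$, $H'$ and $A$ at $\gamma$. Using $\cosh(\gamma+h)\le e^h\cosh\gamma$,
\[
\Lambda'=s+L'\cosh^2(\gamma+h)\Bigl(\frac{\sinh h}{\cosh\gamma\cosh(\gamma+h)}+\frac A{\cosh^2\gamma}\Bigr)\le s+\frac q\omega,\qquad q=L'\cdot\bigl(\tfrac12+A\bigr).
\]
We claim $q\le\min\{\frac38,1-s\}$. For $\gamma\le1$ this holds because $A<\frac12$ and $s,L'\le\frac13$. For $\gamma\ge1$ we have $H'>\frac12$, so $q\le\gamma L'=H'-s$, and Lemma~\ref{lang} applies. Hence $\Lambda'\le1+\frac38(\omega^{-1}-1)\le1+2b$, as $b\le\frac58$.

Now let $\tau=\omega$. Then $1-\zeta=\omega(1-z)$, and \eqref{hc} gives $\gamma\ge\alpha-h$. Thus $p-s\le hL'$ and $z\le t:=\tanh\gamma$. Also
\[
z-H'\le(1-t^2)A=s\gamma(1+\coth\gamma)(1-t)\le s\gamma(1+\coth\gamma)(1-z).
\]
Since $u(\alpha)-u(\gamma)\ge(p-s)H'$, we obtain
\[
J_+(v)-G(v)\ge s(1-\omega)(1-z)-(p-s)(z-H')\ge s(1-z)\bigl(1-e^{-2h}-\tfrac45h\bigr).
\]
The last factor is concave in $h$ and exceeds $\frac15$ at $b=\frac13$ and at $b=b_*$. Finally $1-z=(1+b)(1-\phi)$ and $3s\ge t\ge\phi/(1+b)$.
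\end{proof}

\subsection{A criterion for antiferromagnetic channels}
\begin{lemma}\label{crit}
Let $\theta<0$ and $F(v)=\mu R(v)+cv$, with $\mu>0$ and $c\ge0$. Suppose that $B(v,v')>F(v)+F(v')$ for all nonzero $v,v'$ in the support of the limit law, and that $J_+(v)\ge F(v)$ for $v>0$. Then there is non-reconstruction.
\end{lemma}
\begin{proof}
Suppose $m>0$. Since $x/(1+yx)$ decreases in $y$, Lemma~\ref{R} and \eqref{two} give
\begin{equation}\label{skew}
\E_\nu\frac x{1+yx}\ge0\qquad(b-1\le y\le\lambda).
\end{equation}
In particular $\E_\nu F\ge0$. Let $\bar F=F$ on $v<0$ and $\bar F=\max\{F,0\}$ on $v>0$. By Lemma~\ref{R}, $v\bar F(v)\ge0$. Put $Z=\tau vx'/(1-\tau vx')$, where $x'=v'/\kappa$. It is symmetric in $v,v'$ and exceeds $-1$. We claim
\[
(1+Z)B(v,v')>F(v)+F(v')+Z\bigl(\bar F(v)+\bar F(v')\bigr).
\]
For $v,v'>0$, Lemma~\ref{corner} gives $B\ge\bar F(v)+\bar F(v')$, and the claim follows. Otherwise multiply the hypothesis by $1+Z$, and note that either $\bar F=F$ at both points, or $Z<0$ and $\bar F\ge F$.

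By \eqref{skew} with $y=-\tau v$, we have $\E_\nu[Z\bar F(v)\mid v]\ge0$. Hence $\E_\nu[(1+Z)B]>0$, contradicting \eqref{two}.
\end{proof}

To verify the hypotheses we shall compare different values of $b$ at fixed $T$. Write $Q_b(T)=N+\mu(K-1)$, where $\mu\ge\frac12$, and put $\chi=(1-T^2)/(1-bT)^2\le\frac32$. Then $\partial_bv=1-\chi$ and $\partial_bQ_b=p\chi-\mu T\eta$. For $T\ge0$ we have $T\eta\ge\alpha\ge3p$. For $T\le0$, Lemma~\ref{lang}(iii) gives $|p|\chi\le|T|/3$ and $\frac56\le\eta\le1$. Therefore
\begin{equation}\label{db}
-\mu T\eta\le\partial_bQ_b\le0\quad(T\ge0),\qquad 0\le\partial_bQ_b\le\mu\quad(T\le0).
\end{equation}
We write $T_\theta=\theta T/(1-b(1-\theta)T)$ for the $T$-coordinate of $\theta v$.

\section{High degree discussion}
\subsection{Estimates at the critical asymmetry}
Take $\mu=1.15$. Define $g_0=0.2290\ldots$ by $\frac13b_*(1+2g_0)=\mu(b_*-\frac13)$, and set $\Theta_b(T)=Q_b(T)+bg_0v$. This choice cancels the linear term of $\Theta:=\Theta_{b_*}$.

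\begin{lemma}\label{Theta}
(i) $\Theta+\frac12p^4\le0.21\,T^2$ for $-0.652\le T\le0.5$.

(ii) $\Theta-\frac12p^4>0.21\,T^2/(5-6b_*T_+)^2$ for $0<|T|<1$.
\end{lemma}
\begin{proof}
Here $b=b_*$. Put
\[
p_1=p-\frac T3,\qquad y=\frac{2T}3-z=b-\frac{2bT^2}{3(1-bT)},\qquad c_1=\frac{1-\mu(1-b)}3=0.17131\ldots
\]
Substituting $p=T/3+p_1$ and \eqref{Krep} gives
\begin{equation}\label{exp}
\frac\Theta{T^2}=\frac19-\frac{c_1}{1-bT}+\mu P(T)+\frac{p_1(p_1+y)}{T^2}.
\end{equation}
By Lemma~\ref{lang}(iii), $p/T$ and $p_1/T^3$ increase with $|T|$.

(i) For $0\le T\le0.5$, use $y\le b$ and evaluate the increasing terms at $0.5$. This bounds $(\Theta+\frac12p^4)/T^2$ by $\frac19-c_1+0.202+0.033<0.21$.

For $T=-t\in[-0.652,0]$ we have $p_1+y\ge0.42$ and $|p|\le0.39t$, so $p_1(p_1+y)+\frac12p^4\le0$. Dropping odd powers gives $P(-t)\le(1-b)|A|/t\le0.1934$. The resulting bound is $\frac19-0.1244+0.2225<0.21$.

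(ii) \emph{Case $0<T\le0.96$.} Here $p_1(p_1+y)\ge-y_-^2/4$, where $y_-=\max\{-y,0\}$. By \eqref{exp} it suffices that
\[
\mu P(T)>\Psi(T):=\frac{c_1}{1-bT}-\frac19+\frac{2p^4+y_-^2}{4T^2}+\frac{0.21}{(5-6bT)^2}.
\]
Both sides are increasing, so this follows from the table.
\[
\begin{array}{c|cccccc}
[T_1,T_2]&[0,.5]&[.5,.64]&[.64,.74]&[.74,.82]&[.82,.89]&[.89,.96]\\\hline
\mu P(T_1)\ge&.162&.201&.238&.286&.353&.465\\
\Psi(T_2)\le&.152&.193&.231&.272&.320&.404
\end{array}
\]

\emph{Case $-0.8\le T<0$.} Since $k_{2j}>k_{2j+1}$, we have $P(T)\ge k_2-k_3=\frac2{15}$. Thus
\[
\frac{\Theta-\frac12p^4}{T^2}\ge\frac19-c_1+\frac{2\mu}{15}-\frac{b|p_1|+\frac12p^4}{T^2}\ge0.093-0.077>\frac{0.21}{25}.
\]

\emph{Remaining cases.} As $|z|\le1$, we have $N-\frac12p^4\ge-(|p|-p^2+\frac12p^4)$, and the bracket increases with $|p|$ up to $\frac12$. By convexity, $K$ increases with $|T|$ on each range below. Bounding $\mu(K-1)$, $bg_0v$ and $N-\frac12p^4$ in this order, $\Theta-\frac12p^4$ is at least
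\[
\begin{array}{ll}
0.437+0.189-0.5>0.09&\text{for }T\ge0.96,\\
0.374-0.056-0.302>0.0084&\text{for }-0.98\le T\le-0.8,\\
0.601-0.056-0.5>0.0084&\text{for }T\le-0.98.
\end{array}
\]
The right side of (ii) is at most $0.09$ for $T>0$, and at most $0.0084$ for $T<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{high}}
Let $|\theta|\le1/5$. Then $g\ge3/13>g_0$ and $\delta\ge2.5(b_*-b)$. Moreover
\[
|T_\theta|\le\frac{|T|}{5-6b_*T_+},\qquad -0.652\le T_\theta\le0.372,
\]
so \eqref{J} applies. Put $c=b(g-g_0)(1-\theta)>0$ and $F=\mu R+cv$. Then
\[
J-F=\delta+\Theta_b(T)-\Theta_b(T_\theta)-\tfrac12p(v)^4-\tfrac12p(\theta v)^4 .
\]
We have $\partial_b(bv)=v+b(1-\chi)\in[-1,2.16]$, and $\mu T\eta\le0.51$ on $[0,0.372]$. Hence \eqref{db} gives
\[
\Theta_b(T)\ge\Theta(T)-1.65(b_*-b),\qquad \Theta_b(T_\theta)\le\Theta(T_\theta)+0.74(b_*-b).
\]
These losses are absorbed by $\delta$, so Lemma~\ref{Theta} gives $J(v)>F(v)$ for all $v\ne0$. For $\theta<0$ the theorem now follows from \eqref{J}, Lemma~\ref{corner}(ii) and Lemma~\ref{crit}.

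For $\theta>0$ write $F=\mu(R+qc_0x)$. Then
\[
q=\frac{b\kappa(g-g_0)}{\mu(b-\frac13)}\ge1.37(0.77+3.8\theta)\ge1+5\theta,
\]
so $(1+1/q)\theta\le1/3$. Thus $y=(1+1/q)\theta v'$ lies in $[b-1,\lambda]$, and Lemma~\ref{R} gives $R(v)(1+yx)\le c_0x$. This rearranges to
\[
\frac{F(v)}{1+\theta vv'/\kappa}\ge\mu(1+q)R(v).
\]
If $m>0$, the second expectation in \eqref{two} therefore exceeds $2\mu(1+q)\E_\nu R\ge0$, a contradiction. Solvability for $d\theta^2>1$ is \cite{KS}.\qed

\section{Low degree discussion}
By Theorem~\ref{high} it remains to treat $1/5<\tau\le\omega$ and $1/3<b\le b_0$. We apply Lemma~\ref{crit} with $\mu=3/5$ and $c=0$. The function $e_b$ is concave, so its values at $1/3$ and $b_0$ give
\begin{equation}\label{eb}
e_b\ge0.149+1.3(b_0-b).
\end{equation}

\subsection{Estimates on the two half-intervals}
\begin{lemma}\label{plus}
$J_+(v)>\mu R(v)$ for $v>0$.
\end{lemma}
\begin{proof}
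We have $R(v)\le K(-\omega v)-K(v)$. By \eqref{Krep}, with $t=S-b$,
\[
K(-\omega v)=\E\Bigl(1-\phi+\phi\frac{1-t}{1+b}\Bigr)^{-1},\qquad K(v)=\E\Bigl(1-\phi+\phi\frac{1+t}{1-b}\Bigr)^{-1}.
\]
At fixed $\phi$ their difference increases with $b$. By Lemma~\ref{corner}(iii) and \eqref{eb}, it is enough to show at $b=b_0$ that
\[
K(v)>\Xi(\phi):=K(-\omega v)-\tfrac53(1-\phi)(0.149+\phi/15).
\]
Both sides are convex in $\phi$. On each interval in the table, the line $\ell$ lies below the tangent to $K$ at $\phi_0$, and above $\Xi$ at both endpoints.
\[
\begin{array}{c|c|c|c|c}
\text{interval}&\phi_0&\ell(\phi)&\ell\text{ at the ends}\ge&\Xi\text{ at the ends}\le\\\hline
{[0,.66]}&.55&.776+.427\phi&.776,\ 1.057&.752,\ 1.052\\
{[.66,.85]}&.72&.421+.976\phi&1.065,\ 1.250&1.052,\ 1.227\\
{[.85,1]}&.9&-1.872+3.7\phi&1.273,\ 1.828&1.227,\ 1.523
\end{array}
\]
Hence $K\ge\ell>\Xi$ throughout.
\end{proof}

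Let $\epsilon$ be $10^{-4}$ plus the supremum of $\frac12p(\theta v)^4$ over the points $v\ge0$ of the support of the limit law. For $v<0$ define
\[
J_-(v)=G(v)+N(v)-N(\theta v)-\tfrac18|p(v)|^3-\epsilon .
\]

\begin{lemma}\label{minus}
For $v\ge0$ in the support of the limit law, $|p(\theta v)|\le\frac12$. For $v<0$ we have $0\le p(\theta v)\le0.115$ and $J_-(v)>\mu R(v)$.
\end{lemma}
\begin{proof}
Since $L(1.79)<\frac12$, the first claim follows from $\gamma\le1.79$. If $\tau\le0.95\omega$, then $\tanh\gamma\le0.95/(1+0.05b)<0.935$, which suffices. Otherwise the fixed point equation gives
\[
\alpha\le\frac d2\log\frac{1+\tau}{1-\tau\omega}\le\frac{d\tau(1+\omega)}2\le\frac1{(1+b)\tau}\le\frac1{0.95(1-b)} .
\]
By \eqref{hc}, $e^{2\gamma}\le1-\omega+\omega e^{2/(0.95(1-b))}$. The right side increases with $b$ and is below $27$ at $b_0$, which again suffices. For $v<0$ we have $0\le T_\theta\le\omega/(1+b+b\omega)\le\frac13$, so $0\le p(\theta v)\le0.115$.

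Next we claim that, for $v<0$,
\begin{equation}\label{Gneg}
G(v)-\epsilon\ge0.117-0.08|v|+1.3(b_0-b).
\end{equation}
If $\tau\ge2-\sqrt3$, then $g\le0$ and $G(v)\ge e_b$. Since $\epsilon\le0.0314$, \eqref{eb} gives the claim. If $1/5<\tau<2-\sqrt3$, then $\delta\ge0.157+2.2(b_0-b)$ and $bg(1+\tau)\le0.145$. Also $\tanh\gamma\le\tau/(1-b-b\tau)<0.8$, so $\epsilon\le0.007$. The claim now follows from $|v|\le0.478+(b_0-b)$.

We have $J_--\mu R=G-\epsilon+Q_b(T)-Q_b(T_\theta)-\frac18|p|^3$. Insert \eqref{Gneg}, and replace $b$ by $b_0$ at fixed $T$ and $T_\theta$. By \eqref{db}, the terms $Q_b(T)$, $Q_b(T_\theta)$ and $0.08|v|$ cost at most $(0.6+0.24+0.08)(b_0-b)$, which the last term of \eqref{Gneg} covers. So we may take $b=b_0$.

On $0\le T\le\frac13$ we have $p\le0.344T$, $v\ge0.727T$ and $P(T)\le0.182$. Hence $Q_{b_0}(T)\le0.0669T-0.0225T^2\le0.02$ there. It remains to prove, for $T=-t<0$, that
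\[
f_1(t):=0.097-0.08|v|+0.6(K-1)>f_2(t):=|p|(|z|-|p|)+\tfrac18|p|^3 .
\]
The function $f_1$ is increasing, because $-K'(v)\ge-K'(0)>0.25$. The function $f_2$ is increasing for $t\le0.9$, because $2|p|\le t\le|z|$ there. The table covers $t\le0.9$.
\[
\begin{array}{c|cccccc}
[t_1,t_2]&[0,.4]&[.4,.57]&[.57,.68]&[.68,.76]&[.76,.83]&[.83,.9]\\\hline
f_1(t_1)\ge&.097&.138&.170&.196&.221&.247\\
f_2(t_2)\le&.088&.134&.168&.193&.217&.242
\end{array}
\]
For $t\ge0.9$ we have $f_1>0.28$, while $f_2\le\max_{0\le s\le1}(s-s^2+s^3/8)<0.27$.
\end{proof}

\subsection{Proof of Theorem~\ref{low}}
Let $\tilde J=J_+$ on $v>0$ and $\tilde J=J_-$ on $v<0$. We check that $B(v,v')\ge\tilde J(v)+\tilde J(v')$ on the support of the limit law.

For $v,v'>0$ this is Lemma~\ref{corner}(i). For $v,v'<0$ it follows from the first part of Lemma~\ref{U}, since $0\le r\le\frac18$. For $v>0>v'$, apply the second part of Lemma~\ref{U} to both $U$-terms. The total error is at most $\frac12p(\theta v)^4+\frac12(0.115)^4\le\epsilon$, and Lemma~\ref{corner}(ii) gives the bound.

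By Lemmas~\ref{plus} and~\ref{minus}, $\tilde J>\mu R$. Lemma~\ref{crit} now gives non-reconstruction for $d\theta^2\le1$, and \cite{KS} gives the converse.\qed

\section{The threshold beyond the critical asymmetry}
\subsection{Expansion for small fixed points}
Fix $d\ge25$ and $\theta_0=\pm d^{-1/2}$. Let $\varepsilon=(\pi_1\pi_2)^{-1}-6\ge0$ be small. In this section magnetizations are divided by $\sqrt\kappa$. Merging then has density $1+xy$ and gives $(x+y+\varsigma xy)/(1+xy)$, where $\varsigma=2b/\sqrt\kappa$ and $\varsigma^2=2+\varepsilon$. The next lemma is a rigorous third-order expansion of the kind carried out formally in \cite{RSZ}.

\begin{lemma}\label{small}
Let $\theta$ have the sign of $\theta_0$, with $d\theta^2\le1.1$. If a fixed point has second moment $a>0$, then, uniformly as $a,\varepsilon\to0$,
\begin{equation}\label{bif}
1-d\theta^2=\frac{1-\theta_0^2}2\Bigl[(1+o(1))\,\varepsilon a-6\bigl(1+4\theta_0+\theta_0^2+o(1)\bigr)a^2\Bigr].
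\end{equation}
\end{lemma}
\begin{proof}
Let $X$ have the law of the fixed point, put $a_k=\E X^k$, and let $Y_1,\dots,Y_d$ be independent copies of $\theta X$. Then $a_k=\E\Phi_k(Y_1,\dots,Y_d)$, where $\Phi_k$ is the merging density times the $k$th power of the merged magnetization. As $|\theta|\le0.21<\omega$, this function is smooth, with uniformly bounded derivatives.

In each variable, split $\Phi_k$ into its constant term, its linear term and its Taylor remainder. Terms that are linear in some variable have mean zero. Thus, for smooth functions $f_k$ and $g_k$,
\begin{equation}\label{taylor}
a_k=d\theta^ka_k+\binom d2\E[Y_1^2Y_2^2f_k(Y_1,Y_2)]+\binom d3\E[Y_1^2Y_2^2Y_3^2g_k(Y_1,Y_2,Y_3)]+O(a^4).
\end{equation}
Expanding $(x+y+\varsigma xy)^k/(1+xy)^{k-1}$ gives
\[
f_2(x,y)=\frac{\varepsilon-2\varsigma(x+y)+x^2+y^2}{1+xy},\qquad f_3(0,0)=6\varsigma,\qquad f_4(0,0)=6.
\]
Merging with a third variable gives $g_2(0,0,0)=\varepsilon^2-12\varsigma^2+6=-18+O(\varepsilon)$.

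The case $k=4$ shows $a_4=O(a^2)$, so $\E|X|^3=O(a^{3/2})$. The case $k=2$ shows $d\theta^2=1+O(a)$, so $\theta\to\theta_0$. The cases $k=3,4$ then give
\[
a_3=\bigl(3\varsigma(1+\theta_0)+o(1)\bigr)a^2,\qquad a_4=(3+o(1))a^2 .
\]
Returning to $k=2$ and dividing by $a$,
\[
1-d\theta^2=\binom d2\theta^4\bigl(\varepsilon a-4\varsigma\theta a_3+2\theta^2a_4\bigr)-18\binom d3\theta^6a^2+o(a^2).
\]
Substituting $a_3$, $a_4$ and $d=\theta_0^{-2}$ yields \eqref{bif}.
\end{proof}

\subsection{Proof of Theorem~\ref{gap}}
The limit $m(\pi,\theta)$ of Lemma~\ref{limit} is a decreasing limit of continuous functions, hence upper semicontinuous. By Theorem~\ref{high} it vanishes when $\varepsilon=0$ and $d\theta^2\le1$. So it tends to $0$ as $\varepsilon\downarrow0$, uniformly over such $\theta$. Therefore \eqref{bif} applies to the limit law whenever reconstruction is solvable with $d\theta^2\le1$. Maximizing the right side over $a$ gives the required upper bound on $1-d\theta_c^2$.

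For the lower bound, fix $a=\varepsilon/(12(1+4\theta_0+\theta_0^2))$. The mean-zero laws on $I/\sqrt\kappa$ with second moment $a$ form a nonempty, convex, weakly compact set. Apply one step of the recursion to such a law. By the expansion used for \eqref{taylor}, the output has second moment $d\theta^2a+O(a^2)$, with $\theta$-derivative $2d\theta a+O(a^2)$.

For small $\varepsilon$ there is thus a unique $\theta$ near $\theta_0$ for which the output has second moment $a$, and it depends continuously on the law. Using this $\theta$ defines a continuous self-map of our set. The Schauder--Tychonoff theorem then provides a $\theta$ and a fixed point with second moment $a$. By Lemma~\ref{limit}, reconstruction is solvable at this $\theta$, and \eqref{bif} gives the matching lower bound.\qed

\section{Conclusion}
For every $d\ge25$ and both signs of $\theta$, the Kesten--Stigum bound is tight on the whole range $\pi_1\pi_2\ge1/6$. Beyond this range the true threshold departs from the bound quadratically, with an explicit constant. For antiferromagnetic channels, tightness holds at every degree when $\pi_1\pi_2\ge2/11$.

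We have not settled the case $\theta<-1/5$ with $1/6\le\pi_1\pi_2<2/11$, and for $\theta>1/5$ we prove only Lemma~\ref{weak}. One reason to expect the former case to be delicate is that the coefficient $1+4\theta+\theta^2$ vanishes at $\theta=\sqrt3-2$. This is exactly the hard-core channel with $\pi_1\pi_2=1/6$, for which $\theta^{-2}\approx13.93$. At $d=14$ and the critical asymmetry, the quadratic term of the moment recursion therefore vanishes and the cubic term nearly does.

\end{document}
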